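# State-Augmented Linear Games with Ellipsoidal Error Can Stay Conservative in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear reachability problem can be bounded safely by lifting the state, choosing a linear time-invariant model in the lifted space, and giving an antagonistic player a norm ball that contains the model residual. We ask whether this norm affects what can be certified when the lifting is unrestricted. It does. Over systems with disturbance and no control, $\ell^p$ error balls can certify every safe state if and only if $p=1$ or $p=\infty$. For $1<p<\infty$, a sufficiently fast harmonic oscillator with uncertain frequency defeats all liftings, linear models and augmented targets at once. For $N$ such oscillators with rationally independent frequencies, an event that is impossible before time $\pi$ occurs in every model with ellipsoidal error by time $\pi\min\{3/4,\sqrt{2/N}\}$, in the high-frequency limit. The order $N^{-1/2}$ is sharp, and lifting improves on the unlifted model by less than a factor of three. A gap also occurs for a limit cycle with additive disturbance, where the maximum error can be made arbitrarily small.

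## I. Preamble

Hamilton-Jacobi reachability computes the states from which a disturbed system may enter a target set. Its cost on a grid is exponential in the dimension, whereas linear problems can be solved pointwise with the Hopf formula [3]. To exploit this, Sharpless, Chow and Herbert treat the residual of a linear model as an additional opponent, first in the original coordinates [2] and then in a state-augmented (SA) space [1]. Every lifting and every linear model then gives a conservative envelope of the true reachable set.

The error player of [1] draws from a ball whose radius is the largest residual, in a norm that is left unspecified. That paper expects the envelopes to converge as the lifted dimension grows. In its Van der Pol experiment, however, the largest dictionary does not give the tightest envelope, and the authors attribute this partly to the $L_2$ metric. One might expect any effect of the norm to disappear once observables can be added and rescaled freely. This raises our question: *can the shape of the error ball cause conservatism that no lifting removes?*

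To our knowledge, the literature does not address this. Discrete-time lifted over-approximations are shown to be sound in [4] and are compared with one another in [5]. The spectral Koopman-Hopf method of [6] converges on the condition that its residuals vanish. The closest negative results restrict which systems have *exact* linear liftings and study the resulting model bias [7], [8]. The size of the residual does not decide our question, because an envelope can be tight with a large residual (Theorem 2) and loose with an arbitrarily small one (Corollary 4).

The contributions of this paper are:

1. a proof that, on a sufficiently fast disturbed rotation, every time-invariant SA model with $\ell^p$ error, $1<p<\infty$, admits a transition that the true system cannot make (Theorem 1);
2. the classification of the $\ell^p$ norms that can certify all safe states of control-free systems (Corollary 1); and
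3. the sharp order $\sqrt N$ of the loss caused by ellipsoidal error for $N$ fast oscillators (Corollary 3).

Several tools are borrowed. Describing a convex set by its nonnegative affine functions comes from the theory of cone lifts [9], where second-order cones are known to have dimension-free limitations [10]. Lemma 1 uses the stability form of Young's inequality [11] to obtain an analogue of the engulfing property of Monge-Ampère sections [12]. The averaging over signs in Lemma 2 is the classical cotype argument. Theorem 2 is a supporting result, built on a converse barrier certificate in the spirit of [13].

## II. Preliminaries

We consider
$$\dot x=f(x,d)=f_x(x)+h(x)d,\qquad x\in\mathbb R^{n_x},\quad d\in\mathcal D,\tag{1}$$
on $[0,T]$, with $f_x,h$ Lipschitz and $\mathcal D$ compact and convex. This is the setting of [1] with control set $\{0\}$. The symbol $|\cdot|$ denotes the Euclidean norm.

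### A. The Avoid Problem

Fix a compact target $\mathcal T$. A state is *safe* if no trajectory starting there lies in $\mathcal T$ at time $T$. The *backward feasible tube* $\bar{\mathcal S}$ is the bounded set of states from which some trajectory reaches $\mathcal T$ in time at most $T$.

### B. State-Augmented Models

A *model* consists of a $C^1$ lifting $\Psi:\mathbb R^{n_x}\to\mathbb R^{n_k}$ whose first coordinates are $x$, constant matrices $K,L$, and an error set $\mathcal E$. It is an *$\ell^p$ model* if $\mathcal E$ is an invertible affine image of the unit $\ell^p$ ball. Thus $\ell^2$ models allow any ellipsoid with any center.

The model is *valid* on a set $A$ if
$$D\Psi(x)f(x,d)-K\Psi(x)-Ld\in\mathcal E\qquad\text{for all }x\in A,\ d\in\mathcal D.$$
A *play* is an absolutely continuous path $g$ satisfying, almost everywhere,
$$\dot g-Kg\in\mathcal F:=\mathcal E+L\mathcal D.\tag{2}$$
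By measurable selection, plays are the trajectories of $\dot g=Kg+Ld+\varepsilon$ with $d\in\mathcal D$ and $\varepsilon\in\mathcal E$.

A model *certifies* $x$ if it is valid on $\bar{\mathcal S}$ and no play from $\Psi(x)$ ends in $\Psi(\mathcal T)$ at time $T$. Certified states are safe. Every outer augmented target of [1] contains $\Psi(\mathcal T)$. Hence a state that a valid model does not certify lies in its *Avoid* envelope for every augmented target, convex or not.

### C. Disturbed Rotations

Give $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$ the maximum metric and the uniform probability measure, and let $\mathbf e_j$ be the coordinate vectors. System (1) *carries a disturbed rotation* with frequency $\omega\in\mathbb R^N$ if $\mathcal D=[-1,1]^N$ and there is a $C^1$ embedding $\iota:\mathbb T^N\to\mathbb R^{n_x}$ with
$$f(\iota(\theta),d)=D\iota(\theta)(\omega+d).$$
On this invariant torus $\dot\theta=\omega+d$, so the disturbance needs time $\pi$ to shift a phase by $\pi$.

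For example, take any periodic orbit of any Lipschitz field $f_x$, and let its speed be uncertain: $\dot x=(1+d/\Omega)f_x(x)$. After rescaling time, this system carries a disturbed rotation with $N=1$ and $\omega=\Omega$. High frequency is therefore equivalent to weak disturbance.

## III. Results

**Theorem 1.** *For $1<p<\infty$ and $N\ge1$ there are constants $\beta_p(N)<1$, with*
$$\beta_2(N)=\min\Big\{\tfrac34,\sqrt{2/N}\Big\},\qquad \beta_p(N)\le C_pN^{-1/\max\{p,2\}},$$
*for which the following holds. Let $w\in\mathbb R^N$ have rationally independent entries and let $T>\pi\beta_p(N)$. Suppose (1) carries a disturbed rotation with $\omega=\Omega w$, where $\Omega$ exceeds a threshold $\Omega_0(p,w,T)$.*

*Then for every $\ell^p$ model valid on $\iota(\mathbb T^N)$ there is an index $j$ such that, for every $\theta_0$, some play satisfies*
$$g(0)=\Psi(\iota(\theta_0)),\qquad g(T)=\Psi\big(\iota(\theta_0+\omega T+\pi\mathbf e_j)\big).$$

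The threshold does not depend on the model or on $n_k$, so the lifting may be tailored to $\omega$, $T$ and $\theta_0$. If $T<\pi$, the final point is the lift of a state that the true system cannot reach from $\iota(\theta_0)$.

The proof is in Sec. IV. Intuitively, averages of plays are plays, so the error player can split the state into two clouds and send them in opposite directions around a circle. Their residuals are averaged. In a round error set, the average typically lies far enough inside to let both clouds exceed the true speed limit. A lifting can prevent this at selected pairs of positions, but the rotation carries the clouds through all pairs. The clouds meet at the opposite phase and merge into one state.

The next result shows that the obstruction comes from the norm together with time invariance.

**Theorem 2.** *Let $Z$ be a compact set of safe states of (1).*

*(i) For $p\in\{1,\infty\}$, one model with a polynomial lifting and a centered $\ell^p$ ball certifies all of $Z$.*

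*(ii) The same holds for every $p\in[1,\infty]$ if a clock $\dot t=1$ is adjoined to the state, with initial set $Z\times\{0\}$ and target $\mathcal T\times\{T\}$.*

*In both cases, the plays end outside the convex hull of the lifted target.*

Shrinking the ball to the maximum residual, as in [1], only removes plays. Call $p$ *complete* if, for every system (1), compact convex target and horizon, each safe state is certified by some $\ell^p$ model. Theorem 2(i) and the planar example in Corollary 2 below give the classification.

**Corollary 1.** *An exponent $p\in[1,\infty]$ is complete if and only if $p\in\{1,\infty\}$.*

## IV. Proof of Theorem 1

Throughout this section, $1<p<\infty$ and $\mathcal E$ is the error set of an $\ell^p$ model. Write $\mathcal A(\mathcal E)$ for the affine functions that are nonnegative on $\mathcal E$, and $\asymp$ for comparability up to constants depending only on $p$. The three lemmas are affine invariant, so in their proofs $\mathcal E$ is the unit ball.

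**Lemma 1** (A Dominant Edge). *For $n\ge2$ there is $C(p,n)\ge1$ with the following property. Given a connected graph with vertices labelled $b_1,\dots,b_n\in\mathcal E$, the midpoint $b_*$ of some edge satisfies*
$$s(b_l)\le C(p,n)\,s(b_*)\qquad\text{for all } l \text{ and all } s\in\mathcal A(\mathcal E).$$

*Proof.* Let $1/p+1/q=1$. Every $s\in\mathcal A(\mathcal E)$ is a nonnegative multiple of $\sigma(a,b):=1-a\cdot b$ for some $\|a\|_q\le1$.

For scalars $a,b$, put $\hat a=\operatorname{sgn}(a)|a|^{q/2}$ and $\hat b=\operatorname{sgn}(b)|b|^{p/2}$. As a function of $(\hat a,\hat b)$, the Young deficit $|a|^q/q+|b|^p/p-ab$ is continuous, even and homogeneous of degree two. It vanishes only when $\hat a=\hat b$, and at $(1,1+y)$ it equals $2y^2/(pq)+O(y^3)$. By compactness of the unit circle, it is $\asymp(\hat a-\hat b)^2$. Summing over coordinates gives, for vectors in the two unit balls,
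$$\sigma(a,b)\asymp(1-\|a\|_q^q)+(1-\|b\|_p^p)+|\hat a-\hat b|^2 .$$
The Euclidean triangle inequality now gives $C_0=C_0(p)\ge1$ such that
$$\sigma(a,b)\le C_0\big[\sigma(a,b')+\sigma(a',b')+\sigma(a',b)\big].\tag{3}$$

Assign to each edge $\{b,b'\}$ the length $\min_{\|a'\|_q\le1}[\sigma(a',b)+\sigma(a',b')]$, and let $b_*$ be the midpoint of a longest edge. Fix $a$ and put $S=2\sigma(a,b_*)$. Every edge has length at most $S$, and $\sigma(a,\cdot)\le S$ at both ends of the chosen edge. By (3), adjacent vertices satisfy $\sigma(a,b)\le C_0(\sigma(a,b')+S)$. Following paths from the chosen edge gives $\sigma(a,b_l)\le(2C_0)^nS$. ∎

To measure the room available at $b\in\mathcal E$ in direction $v$, define the gauge
$$G(b;v):=\inf\{\lambda>0: b+v/\lambda\in\mathcal E\}=\sup_s\frac{s(b)-s(b+v)}{s(b)}.\tag{4}$$
The supremum is over affine $s$ that are positive on $\mathcal E$, and the equality follows by separation. For $\zeta\ge0$, we have $b+\zeta v\in\mathcal E$ whenever $\zeta\,G(b;v)\le1$.

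For the Euclidean ball, with $m=1-|b|^2>0$, solving a quadratic gives
$$G(b;\pm v)=\frac{\sqrt{(b\cdot v)^2+m|v|^2}\pm b\cdot v}{m}.\tag{5}$$

**Lemma 2** (Cubes in the Error Set). *Suppose $b+\sum_{j=1}^N d_jv_j\in\mathcal E$ for all $d\in[-1,1]^N$. Then*
$$\frac1N\sum_j\big[G(b;v_j)+G(b;-v_j)\big]\le C_pN^{-1/\max\{p,2\}}.$$
*If $p=2$, then also $\sum_j[G(b;v_j)^2+G(b;-v_j)^2]\le2$.*

*Proof.* Let $\Phi=\|\cdot\|_p^p$ and $m=1-\Phi(b)$. If $m=0$, strict convexity forces every $v_j=0$, so assume $m>0$. Let $\mathbb E$ denote the average over $d\in\{\pm1\}^N$.

For $p=2$, (5) shows that $G(b;v)^2+G(b;-v)^2$ is a quadratic form in $v$. It is at most $2$ at each $v=\sum d_jv_j$. Applying $\mathbb E$ proves the second claim.

For the first claim, put $\lambda=N^{1/\max\{p,2\}}$ and $\Delta(v)=\frac12[\Phi(b+v)+\Phi(b-v)]-\Phi(b)$. We show that, for some $C=C(p)$,
$$\frac1N\sum_j\Delta(\lambda v_j)\le C\,\mathbb E\,\Delta\Big(\sum_jd_jv_j\Big)\le Cm.\tag{6}$$
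The second inequality follows from the hypothesis. Both sides of the first are sums over coordinates, so we may take $b,v_j$ to be scalars.

Homogeneity, strict convexity and Taylor expansion at $v=0$ give $\Delta(v)\asymp H(v^2)$, where $H(y)=y(b^2+y)^{p/2-1}$. With $y=\sum v_j^2$,
$$\frac1N\sum_jH(\lambda^2v_j^2)\le H(y).$$
For $p\le2$ this holds by concavity of $H$. For $p\ge2$ it holds because $H(\lambda^2v_j^2)\le Nv_j^2(b^2+y)^{p/2-1}$. Since $\Delta$ is even and convex, Jensen's inequality and Khintchine's bound $\mathbb E|\sum d_jv_j|\ge\sqrt{y/3}$ give
$$\mathbb E\,\Delta\Big(\sum_j d_jv_j\Big)\ge\Delta(\sqrt{y/3})\asymp H(y).$$
This proves (6).

Return to vectors. Convexity of $\Phi$ and the hypothesis give $\sum_j|\nabla\Phi(b)\cdot v_j|\le m$. Convexity also gives
$$\Phi(b\pm\lambda v_j)-\Phi(b)\le2\Delta(\lambda v_j)+\lambda|\nabla\Phi(b)\cdot v_j|=:\mu_jm .$$
Hence $b\pm\lambda v_j/(1+\mu_j)\in\mathcal E$, so $G(b;\pm v_j)\le(1+\mu_j)/\lambda$. The average of the $\mu_j$ is at most $2C+1$. ∎

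We next bound the gauge for two points moving in opposite directions. Let $B,V_1,\dots,V_N:\mathbb T^N\to\mathbb R^{n_k}$ be continuous, with
$$B(\theta)+\sum_jd_jV_j(\theta)\in\mathcal E\qquad\text{for all }\theta \text{ and all } d\in[-1,1]^N.\tag{7}$$
Define
$$F_j(\theta,\theta')=G\Big(\frac{B(\theta)+B(\theta')}2;\ \frac{V_j(\theta)-V_j(\theta')}2\Big).$$
Put $X_j(\theta,\theta')=\frac12[(B+V_j)(\theta)+(B-V_j)(\theta')]\in\mathcal E$. Then (4) becomes
$$F_j(\theta,\theta')=\sup_s\frac{s(X_j(\theta',\theta))-s(X_j(\theta,\theta'))}{s(X_j(\theta',\theta))+s(X_j(\theta,\theta'))}\in[0,1].\tag{8}$$

**Lemma 3** (Mean Gauge of a Pair). *There are constants $\beta_p(N)$ as in Theorem 1 such that (7) implies, for some $j$,*
$$\frac1\pi\int_0^\pi\!\!\int_{\mathbb T^N}F_j(\alpha+z\mathbf e_j,\alpha-z\mathbf e_j)\,d\alpha\,dz\le\beta_p(N).$$

*Proof.* Call this mean $I_j$. The two arguments of $F_j$ are distributed as two independent uniform points on a uniformly chosen circle in direction $\mathbf e_j$.

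*Decay in $N$.* By convexity of $\mathcal E$,
$$F_j(\theta,\theta')\le\max\{G(B(\theta);V_j(\theta)),\ G(B(\theta');-V_j(\theta'))\}.$$
Each argument is uniform on $\mathbb T^N$. Lemma 2 therefore gives $\frac1N\sum_jI_j\le C_pN^{-1/\max\{p,2\}}$. For $p=2$, it gives $\sum_jI_j^2\le2$ by Cauchy-Schwarz.

*A gap for every $p$.* Take three points $\theta_1,\theta_2,\theta_3$ on one circle. Join the vertex $(B+V_j)(\theta_l)$ to the vertex $(B-V_j)(\theta_{l'})$ whenever $l\ne l'$. This graph is a hexagon whose edge midpoints are the $X_j(\theta_l,\theta_{l'})$. With $C=C(p,6)$, Lemma 1 and (8) show that one of the six values $F_j(\theta_l,\theta_{l'})$ is at most $1-2/(C+1)$. Averaging over independent points gives $I_j\le1-1/(3C+3)$.

*The constant for $p=2$.* If $b\pm v\in\mathcal E$, both gauges $G(b;\pm v)$ lie in $[0,1]$. By (5),
$$G(b;v)+G(b;-v)\le1+G(b;v)G(b;-v)=1+\frac{|v|^2}{1-|b|^2},$$
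with the convention $0/0=0$. Write $V=V_j$ and $m(\theta)=1-|B(\theta)|^2$. By (7), $|V(\theta)|^2\le m(\theta)$. At the midpoint $b$ of $B(\theta)$ and $B(\theta')$, we have $1-|b|^2\ge\frac12(m(\theta)+m(\theta'))$. Thus
$$F_j(\theta,\theta')+F_j(\theta',\theta)\le1+\frac{|V(\theta)-V(\theta')|^2}{2(m(\theta)+m(\theta'))}\le\frac32-\frac{V(\theta)\cdot V(\theta')}{m(\theta)+m(\theta')}.$$
On each circle, the mean of the last fraction is
$$\int_0^\infty\Big|\int e^{-y\,m(\theta)}V(\theta)\,d\theta\Big|^2dy\ge0.$$
Fubini's theorem applies because $|V|^2\le m$. Hence $2I_j\le3/2$. ∎

We can now construct the play. The main difficulty is that $\Psi$ has no prescribed modulus of continuity and may be tuned to $\omega$, so averaging over the rotation is not automatically uniform in the model. Stage 2 below supplies the missing regularity.

*Proof of Theorem 1.* Put
$$\psi=\Psi\circ\iota,\qquad v_0=D\psi\,\omega-K\psi,\qquad v_j=\partial_j\psi-L\mathbf e_j.$$
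Validity gives, for all $\theta$ and all $d\in[-1,1]^N$,
$$v_0(\theta)+\sum_jd_jv_j(\theta)\in\mathcal E,\qquad v_0(\theta)+D\psi(\theta)d\in\mathcal F.\tag{9}$$

Let $\beta=\beta_p(N)$, $\eta=\min\{1,(T-\pi\beta)/9\}$ and $\alpha(t)=\theta_0+\omega t$. Fix an even Lipschitz probability density $k$ on $\mathbb T^N$, supported in $[-\eta,\eta]^N$, with $k\ge c_0>0$ on $[-\eta/2,\eta/2]^N$. Partition $\mathbb T^N$ into $n$ equal cubic cells of side at most $\eta/4$. None of these choices depends on the model or on $\Omega$.

We use equidistribution in the following form. For a fixed interval $I$ and a continuous function $R$,
$$\int_IR(\theta_0+\Omega wt,t)\,dt\longrightarrow\int_I\int_{\mathbb T^N}R(\theta,t)\,d\theta\,dt\qquad(\Omega\to\infty).\tag{10}$$
This follows from the Riemann-Lebesgue lemma and the Stone-Weierstrass theorem. By Arzelà-Ascoli, the convergence is uniform in $\theta_0$ and over any bounded family of functions with a common Lipschitz constant. In particular, for large $\Omega$, every orbit spends time at least $\eta/(2n)$ in each cell during any interval of length $\eta$.

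*Stage 1: spreading, on $[0,\eta]$.* Set
$$g(t)=\int_{[-\eta,\eta]^N}\psi(\alpha(t)+ty/\eta)\,k(y)\,dy .$$
This is an average of lifted true trajectories with $d=y/\eta$, so it is a play. It leads from $\psi(\theta_0)$ to $(k*\psi)(\alpha(\eta))$.

*Stage 2: adding a uniform background, on $[\eta,2\eta]$.* For $\gamma\in[0,1]$, let $k_\gamma=(1-\gamma)k+\gamma$ and set $g(t)=(k_{\gamma(t)}*\psi)(\alpha(t))$. To verify (2), it suffices to show $s(\dot g-Kg)\ge0$ for every $s\in\mathcal A(\mathcal F)$. Since $0\in\mathcal D$, such an $s$ also belongs to $\mathcal A(\mathcal E)$.

Put $\rho=s\circ v_0\ge0$ and $\varphi=s\circ\psi$, and let bars denote means over $\mathbb T^N$. Then
$$s(\dot g-Kg)=(k_\gamma*\rho)(\alpha)+\dot\gamma\,\big[\bar\varphi-(k*\varphi)(\alpha)\big].\tag{11}$$
The second inclusion in (9) gives $\|\nabla\varphi\|_1\le\rho$. Integrating along segments, we get $\int|\varphi(\theta+y)-\varphi(\theta)|\,d\theta\le\pi\bar\rho$ for every $y\in[-\pi,\pi]^N$. Therefore
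$$|\bar\varphi-k*\varphi|\le\|k\|_\infty\int|\varphi-\bar\varphi|\le\pi\|k\|_\infty\,\bar\rho .$$

Apply Lemma 1 to the cell averages of $v_0$, joining cells that share a face. Let $Q,Q'$ be the ends of the dominant edge. They do not depend on $s$. If $\alpha\in Q$, both cells lie within $\eta/2$ of $\alpha$, so
$$(k*\rho)(\alpha)\ge c_0\int_{Q\cup Q'}\rho\ge\frac{2c_0}{nC(p,n)}\,\bar\rho.$$
Thus $(k_\gamma*\rho)(\alpha)\ge c_1\bar\rho$ on $Q$, where $c_1=\min\{1,2c_0/(nC(p,n))\}$.

By (11), $g$ is a play provided that $|\dot\gamma|\le c_2:=c_1/(\pi\|k\|_\infty)$ while $\alpha\in Q$, and $\dot\gamma=0$ otherwise. We can therefore raise $\gamma$ from $0$ to
$$\gamma_*:=c_2\eta/(2n)\in(0,1),$$
a value independent of the model and of $\Omega$.

*Stage 3: separating, on $[2\eta,T-2\eta]$.* Put $B=k_{\gamma_*}*v_0$, $V_j=k_{\gamma_*}*v_j$ and $\psi_*=k_{\gamma_*}*\psi$. Then (7) holds. Fix the index $j$ given by Lemma 3. With $\theta_\pm=\alpha(t)\pm z(t)\mathbf e_j$ and $z(2\eta)=0$, set
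$$g(t)=\tfrac12\big[\psi_*(\theta_+)+\psi_*(\theta_-)\big].$$
Since $\partial_j\psi_*=V_j+L\mathbf e_j$, the terms containing $L$ cancel, and
$$\dot g-Kg=\frac{B(\theta_+)+B(\theta_-)}2+\dot z\,\frac{V_j(\theta_+)-V_j(\theta_-)}2.\tag{12}$$
Write $F(\alpha,z)=F_j(\alpha+z\mathbf e_j,\alpha-z\mathbf e_j)$. The right side of (12) lies in $\mathcal E$ whenever $\dot z\ge0$ and $\dot zF(\alpha,z)\le1$.

We claim that $F$ has a Lipschitz constant independent of the model. The function $\log k_{\gamma_*}$ is Lipschitz with constant $\Gamma=\operatorname{Lip}(k)/\gamma_*$. If $s$ is affine and positive on $\mathcal E$, then $s(B\pm V_j)$ is the convolution of $k_{\gamma_*}$ with a positive function. Its logarithm is therefore $\Gamma$-Lipschitz, and so is $\log s(X_j)$. Each quotient in (8) is the hyperbolic tangent of half the difference of two such logarithms. Taking the supremum proves the claim.

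Solve $\dot z=1/(F(\alpha(t),z)+\eta)$ on the whole stage, and define
$$\bar F(z)=\int F(\alpha,z)\,d\alpha,\qquad \Theta(z)=\int_0^z(\bar F(y)+\eta)\,dy.$$
Then
$$\frac d{dt}\Theta(z(t))=R(\alpha(t),t),\qquad R(\theta,t):=\frac{\bar F(z(t))+\eta}{F(\theta,z(t))+\eta}.$$
Jensen's inequality gives $\int R(\theta,t)\,d\theta\ge1$. Since $0<\dot z\le1/\eta$, the function $R$ is bounded and Lipschitz uniformly in the model, $\theta_0$ and $\Omega$. For $\Omega$ above a threshold depending only on $p,w,T$, (10) and Lemma 3 now give
$$\Theta(z(T-2\eta))\ge T-5\eta\ge\pi\beta+\pi\eta\ge\Theta(\pi).$$
Thus $z$ reaches $\pi$ during the stage, and we hold it there from that moment on. At $z=\pi$, the points $\theta_+$ and $\theta_-$ coincide, so $g=\psi_*(\alpha+\pi\mathbf e_j)$.

*Stage 4: collecting, on $[T-2\eta,T]$.* Replace $\alpha$ by $\alpha+\pi\mathbf e_j$. The estimate of Stage 2 allows either sign of $\dot\gamma$, so we lower $\gamma$ to zero in time $\eta$. Finally, set
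$$g(t)=\int_{[-\eta,\eta]^N}\psi\big(\alpha(t)+(T-t)y/\eta\big)\,k(y)\,dy,$$
which is again an average of lifted true trajectories. It ends at $\psi(\theta_0+\omega T+\pi\mathbf e_j)$. ∎

## V. Proof of Theorem 2

Let $A$ be a compact set containing $\bar{\mathcal S}$ and $Z$, and put $c=2+\max_{A\times\mathcal D}\|f\|_1$.

*A polynomial barrier.* For $t\le T$, let $W(x,t)$ be the least distance to $\mathcal T$ at time $T$ among trajectories starting from $(x,t)$. This function is locally Lipschitz and nondecreasing along trajectories. It vanishes on $\mathcal T\times\{T\}$, and it is positive on $Z\times\{0\}$ because reachable sets are compact. At points of differentiability, $\partial_tW+\nabla W\cdot f\ge0$ for all $d$.

Mollify $W$ using only earlier times. On $A\times[0,T]$, this preserves the last inequality up to an error that tends to zero with the mollification scale. Add $\eta(t-T-1)$, where $0<\eta(T+1)<\min_ZW(\cdot,0)$, and take the scale small. Approximating in $C^1$ and multiplying by a large constant gives a polynomial $\phi(x,t)$ such that
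$$\phi(\cdot,0)>cT\ \text{ on }Z,\qquad \phi(\cdot,T)<0\ \text{ on }\mathcal T,$$
$$r:=\partial_t\phi+\nabla\phi\cdot f>0\ \text{ on }A\times[0,T]\times\mathcal D.$$

*Removing time.* Expand $\phi=\sum_{l=0}^nb_l(t)\phi_l(x)$ in the Bernstein basis of degree $n\ge\deg_t\phi$ on $[0,T]$. Let $M$ be the matrix of $d/dt$ in this basis. The Bernstein coefficients of $r$ are
$$r_l=\nabla\phi_l\cdot f+\sum_{l'}M_{ll'}\phi_{l'}.$$
The $l$-th coefficient of $(t/T)^a$ is $\binom la/\binom na=(l/n)^a+O(1/n)$. Since $r$ has fixed degree in $t$, it follows that $r_l=r(x,lT/n,d)+O(1/n)$ uniformly. Choose $n$ so large that every $r_l\ge0$ on $A\times\mathcal D$.

Set $R=\max_{A\times\mathcal D}\sum_lr_l$, $\delta=R+c-1$ and $H=R\delta T$. Each model below has $L=0$ and error radius $\delta$. Each includes the constant observable $H$, with coordinate $g_H$. The rows of $K$ for the state and for $g_H$ are zero. Along any play $g_H\ge H-\delta T$, so
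$$Rg_H/H-\delta\ge-c.\tag{13}$$

*The case $p=\infty$.* Lift by the $\phi_l$, with coordinates $y_l$, and use
$$\dot y_l=-(My)_l+Rg_H/H+\varepsilon_l.$$
These residuals are $r_l-R\in[-R,0]$, so the model is valid on $A$. By (13), every play satisfies $\dot y_l+(My)_l\ge-c$.

*The case $p=1$.* Lift by the $\phi_l$ and by $-\sum_l\phi_l$, with coordinates $g_l$ and $g_*$. Put $y_l=g_l-\frac12(g_*+\sum_{l'}g_{l'})$, which equals $\phi_l$ on the range of $\Psi$. Use
$$\dot g_l=-(My)_l+\varepsilon_l,\qquad \dot g_*=\sum_l(My)_l-Rg_H/H+\varepsilon_*.$$
These residuals are $r_l$ and $R-\sum_lr_l$. Their absolute values sum to $R$, so the full residual has norm at most $\delta$. Every play satisfies
$$\dot y_l+(My)_l=\tfrac12\Big(\varepsilon_l-\varepsilon_*-\sum_{l'\ne l}\varepsilon_{l'}+Rg_H/H\Big)\ge-c.$$

In both cases, $\sum_lb_l(t)y_l(t)$ starts at $\phi(x,0)>cT$ and has derivative at least $-c$. Hence $y_n(T)>0$. The linear function $y_n$ equals $\phi(\cdot,T)<0$ on $\Psi(\mathcal T)$, so it is negative on the convex hull. This proves (i).

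*With a clock.* Lift by $\phi(x,t)$ itself, with coordinate $y$, and use $\dot y=Rg_H/H+\varepsilon$. The full residual is $(f,1,r-R,0)$. Since $0\le r\le R$, its $\ell^p$ norm is at most $\delta$ on $A\times[0,T]$. By (13), $\dot y\ge-c$, and (ii) follows in the same way. ∎

## VI. Demonstration

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit.

### A. Harmonic Oscillator

Consider $\dot x=\mathrm i(\omega+d)x$ with $d\in[-1,1]$. The target is the convex sector $\mathcal T=\{re^{\mathrm i\vartheta}:0\le r\le1,\ |\vartheta|\le a\}$. For $\omega T\ge2\pi$, the tube $\bar{\mathcal S}$ is the unit disc.

**Corollary 2.** *Let $1<p<\infty$, $a>0$ and $\frac\pi2(1+\beta_p(1))<T<\pi-a$. For $p=2$ this reads $7\pi/8<T<\pi-a$. The safe states in the unit disc form a sector of angle $2(\pi-a-T)$. Yet for all sufficiently large $\omega$, no $\ell^p$ model certifies any state in the disc.*

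*Proof.* The origin is unsafe. For any other state in the disc, let $z\in[0,\pi]$ be the distance from its undisturbed final phase to $0$. The state is safe exactly when $z>T+a$.

In that case, a true trajectory of duration $\pi-T$ can shift the undisturbed final phase to $\pi$, and its lift is a play. The remaining time is $2T-\pi>\pi\beta_p(1)$. Theorem 1, applied to the circle through the state, continues this play to a lifted point of phase $0$. The threshold on $\omega$ is the same for all circles. ∎

Intersecting envelopes from different liftings, as proposed in [1], therefore gains nothing here. In contrast, Theorem 2 certifies any compact set of safe states with a single $\ell^1$ or $\ell^\infty$ model.

### B. A Bank of Oscillators

Consider $\dot x_j=\mathrm i(\Omega w_j+d_j)x_j$ for $j=1,\dots,N$, with $d\in[-1,1]^N$ and $w$ rationally independent. Let $\hat x(t)$ be the undisturbed trajectory from $\mathbf 1=(1,\dots,1)$. Let $\mathcal T$ be the convex hull of the $N$ points obtained from $\hat x(T)$ by negating one coordinate. Only these $N$ points of $\mathcal T$ lie on the unit torus, so $\mathbf 1$ is safe exactly when $T<\pi$.

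**Corollary 3.** *If $T>\pi\min\{3/4,\sqrt{2/N}\}$ and $\Omega$ is sufficiently large, no ellipsoidal model certifies $\mathbf 1$. If $T<(\ln5)/\sqrt N$, or if $N=1$ and $T<2$, a model with $\Psi(x)=x$ and a Euclidean ball certifies $\mathbf 1$ for every $\Omega$.*

*Proof.* For large $\Omega$, every undisturbed orbit on the torus passes within $T/2$ of a target phase at some time in $[T/2,T]$. The disturbance can correct this offset, so $\bar{\mathcal S}$ contains the torus. Theorem 1 gives the first claim.

For the second, take $K=\operatorname{diag}(\mathrm i\Omega w_j+\Lambda)$ with $\Lambda\ge0$, and $L=0$. The tube lies in the unit polydisc, where the residual has norm at most $\sqrt{N(1+\Lambda^2)}$. Use this radius. Along a play from $\mathbf 1$, put
$$\mu(t)=1-\frac1N\operatorname{Re}\sum_j\overline{\hat x_j(t)}\,g_j(t).$$
Then $\mu(0)=0$ and $\dot\mu\le\Lambda\mu+\sqrt{1+\Lambda^2}-\Lambda$, while ending in $\mathcal T$ requires $\mu(T)=2/N$.

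Choose $\Lambda=\sqrt N$. Since $\sqrt{1+\Lambda^2}-\Lambda\le1/(2\Lambda)$, we get $\mu(T)\le(e^{\sqrt NT}-1)/(2N)<2/N$. For $N=1$, the choice $\Lambda=0$ gives $\mu(T)\le T<2$. ∎

In the high-frequency limit, the best horizon certified with ellipsoidal error thus has order $N^{-1/2}$. Arbitrary liftings extend the unlifted horizon by a factor of at most $\pi\sqrt2/\ln5<3$.

### C. A Limit Cycle with Additive Disturbance

The obstruction does not require a state-dependent input matrix. Consider the Stuart-Landau oscillator
$$\dot x=\mathrm i\omega x+\nu(1-|x|^2)x+d,\qquad d\in\mathbb C,\quad |d|\le1,$$
with the drift modified outside $|x|\le2$ to be Lipschitz.

**Corollary 4.** *For each $1<p<\infty$ there are $T,\nu,a>0$ such that the following holds for all sufficiently large $\omega$. With the closed disc of radius $a$ about $-e^{\mathrm i\omega T}$ as target, the state $1$ is safe, but no $\ell^p$ model certifies it. Nevertheless, there are valid models with arbitrarily small error radius.*

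*Proof.* For large $\omega$, the unit circle lies in the tube. On it, the disturbances $d=\sigma\mathrm ie^{\mathrm i\theta}$ with $\sigma\in[-1,1]$ give $\dot\theta=\omega+\sigma$. Thus (9) holds with $\sigma$ in place of $d$ and $v_1=\psi'-L(\mathrm ie^{\mathrm i\theta})$. Stages 1, 2 and 4 are unchanged.

In Stage 3, the right side of (12) acquires a term $L\tilde d$. Convolution with $k_{\gamma_*}$ multiplies $e^{\mathrm i\theta}$ by a number of modulus at most one, so $|\tilde d|\le\dot z|\sin z|$. It therefore suffices to replace $F$ by $\tilde F=\max\{F,|\sin z|\}$, which is still uniformly Lipschitz.

Put $\kappa=1-\beta_p(1)$. The mean of $1-F$ is at least $\kappa$, and the strip $|z-\pi/2|\le\pi\kappa/4$ contributes at most $\kappa/2$ to it. Since $1-\tilde F\ge(1-F)(1-|\sin z|)$, the mean of $\tilde F$ is at most
$$\beta'=1-\tfrac\kappa2\big(1-\cos\tfrac{\pi\kappa}4\big)<1.$$
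Hence, for $T>\pi\beta'$ and large $\omega$, every valid $\ell^p$ model has a play from $\Psi(1)$ to $\Psi(-e^{\mathrm i\omega T})$.

Choose $\pi\beta'<T<\pi r_0<\pi$, and then $\nu$ with $\nu r_0(1-r_0^2)>1$. The annulus $r_0\le|x|\le2$ is forward invariant, and $|\dot\theta-\omega|\le1/r_0$ there. The true phase deviates by at most $T/r_0<\pi$, so $1$ is safe for small $a$.

Finally, take $\Psi=(x,\lambda f_x(x))$, with the drift modification chosen $C^1$. Let $K(g_1,g_2)=(g_2/\lambda,0)$ and $Ld=(d,0)$. The residual is $(0,\lambda\,Df_x\,f)$, which tends to zero uniformly on the tube as $\lambda\to0$. ∎

## VII. Conclusion

The shape of the antagonistic error set can limit an SA linear game regardless of its dimension. For control-free systems, $\ell^1$ and $\ell^\infty$ balls can certify every safe state. Every other $\ell^p$ ball, including every ellipsoid, fails on a sufficiently fast planar oscillator. Switching to a box or adjoining a clock removes this obstruction, although Theorem 2 gives no efficient way to find the lifting.

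Some questions remain. We have not estimated the frequency threshold $\Omega_0$. For one oscillator, the best ellipsoidal horizon in the high-frequency limit lies between $2$ and $3\pi/4$, and its exact value is open. We have not shown that the exponent in $N$ is sharp for $p\ne2$, and we have not treated systems with control but no disturbance.
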